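# Reconstructing ergodic observable operator models together with their states

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jaeger's induction algorithm recovers the operators of an observable operator model (OOM) from one sample path, in the limit of infinite length. This article extends the reconstruction to the states visited along that path. For every stationary ergodic OOM over a finite alphabet, of unknown finite dimension, a randomized online procedure recovers the dimension and the operators, and encloses each coordinate of the current interpretable state in an interval. Almost surely, all intervals are correct from some time on. Their squared lengths up to time $N$ eventually sum to at most $\log N\,(\log\log N)^K$, where $K$ depends on the source. Only the last factor can be improved: for every predictor there is an ergodic OOM of dimension three on which the number of gross errors is not $o(\log N)$. For stationary ergodic finite hidden Markov sources, by contrast, the errors can be made to tend to zero almost surely.

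## 1 Introduction

The central result of Jaeger's report [1] is the formula $\tilde\tau_a=\tilde W_a\tilde V^{-1}$, which turns word counts into consistent estimates of observable operators. To use a model one also needs its current state. In an interpretable OOM, the coordinates of that state are numbers

$$p_t(A)=P[X_{t+1}\dots X_{t+k}\in A\mid X_1\dots X_t],\qquad A\subseteq\Sigma^k .$$

Accurate operators do not guarantee accurate states. Each state update divides by a conditional probability, which may be far smaller than the estimation error.

For stationary ergodic sources of finite dimension over a finite alphabet, I prove three results. No positivity or filter stability is assumed.

1. The reconstruction can be extended to intervals $I_t$ such that, almost surely, $p_t(A)\in I_t$ for **all** large $t$, and $\sum_{t\le N}|I_t|^2\le\log N(\log\log N)^K$ for all large $N$ (proposition 7, the main result). Thus the state is uncertain at only about $\log N$ times, and the procedure identifies these times as they occur.
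2. If the source is a finite hidden Markov model (HMM), the estimation error can be made to tend to zero without any exceptional times (proposition 8).
3. For general OOMs this is impossible, already in dimension three. The optimal number of gross errors in next-symbol prediction has order exactly $\log N$ (propositions 9 and 10).

Section 2 shows that every such source forgets its past exponentially fast. Section 3 provides a statistical tool, and section 4 the reconstruction procedure. Section 5 contains the lower bound. Earlier work is discussed in section 6.

## 2 How an OOM forgets

Let $|\Sigma|=s\ge2$, and let $P$ be a stationary ergodic process of dimension $m$. Write $P(x)$ for the probability of a word $x$, and $P(x\mid y)$ for the probability that $x$ directly follows $y$. A minimal OOM gives

$$P(x)=\sigma\tau_xw_0,\qquad \tau_{xy}=\tau_y\tau_x .$$

Its state space can be identified with the span of the measures $P(x\,\cdot)$ on $\Sigma^{\mathbb N}$. Then $w_0=P$, $\sigma$ is the total mass, and $\tau_av=v(a\,\cdot)$. The total variation norm satisfies

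$$\sum_a\|\tau_av\|_*=\|v\|_* , \tag{1}$$

also for complex $v$. Conditional laws $P(\cdot\mid y)$ have norm 1. Unmarked matrix norms are Euclidean operator norms in a fixed basis.

Throughout, $C$ denotes absolute constants. The constants $K,c>0$ may depend on the source and on the length of the event $A$. All of them may change from line to line.

**Proposition 1** *Put $\mu=\sum_a\tau_a$.*

1. *$\|\tau_x\|\le KP(x)$ for all $x$. Hence $P(x\mid y)\le KP(x)$ for every history $y$ of positive probability.*
2. *The sums $\sum_{i<j}\mu^i$ are bounded on $\ker\sigma$, and $\|((I+\mu)/2)^j-w_0\sigma\|\le Ke^{-cj}$.*
3. *For every such history $y$ and every event $A$,*
$$\sum_{|x|=j}P(x\mid y)\,\big|P(A\mid yx)-P(A\mid x)\big|\le Ke^{-cj}.$$

**Proof.** (1) Choose words $b_1,\dots,b_m$ and $f_1,\dots,f_m$ such that $(P(b_lf_i))_{i,l}$ is regular. Then $W_x:=(P(b_lxf_i))_{i,l}$ equals $F\tau_xB$ for fixed regular matrices $F,B$. By stationarity, its entries are at most $P(x)$.

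(2) By equation (1), $\mu$ is a contraction. Since $P(x\,\cdot)\le P$, a fixed vector of $\mu$ is a shift-invariant signed measure that is absolutely continuous with respect to $P$. By ergodicity it is a multiple of $P$. So $I-\mu$ is invertible on $\ker\sigma$, and there all eigenvalues of $(I+\mu)/2$ have modulus less than 1. Both claims follow.

(3) Let $\wedge^2\tau_x$ be the exterior square, whose norm is the product of the two largest singular values of $\tau_x$. (It is zero if $m=1$.) The sequence

$$a_j=\sum_{|x|=j}\|\wedge^2\tau_x\|^{1/2}$$

is submultiplicative. We show that it tends to zero.

Extend $P$ to negative times. The conditional probabilities of $f_i$ given the preceding $j$ symbols form a bounded martingale in $j$, so they converge in $L^1$. Consequently the matrices $R_x=(P(f_i\mid x)P(b_lx))_{i,l}$ satisfy $\sum_{|x|=j}\|W_x-R_x\|\to0$. As $R_x$ has rank at most one,

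$$\|\wedge^2W_x\|\le\|W_x\|\,\|W_x-R_x\|.$$

The Cauchy–Schwarz inequality gives $a_j\to0$. Submultiplicativity then gives $a_j\le Ke^{-cj}$.

The summand in the claim equals

$$\frac{|P(xA\mid y)P(x)-P(xA)P(x\mid y)|}{P(x)}.$$

The numerator is a $2\times2$ minor of $\tau_x$, taken between bounded vectors and bounded functionals. It is therefore at most $K\|\wedge^2\tau_x\|$, which by part 1 is at most $KP(x)\|\wedge^2\tau_x\|^{1/2}$. Summing over $x$ finishes the proof. □

## 3 Confidence sets in linear families

By proposition 1, it suffices to know conditional probabilities within blocks of slightly more than logarithmic length. This section shows how to enclose them when the block distribution lies in a known linear space.

**Proposition 2** *Every compact subset of a real vector space of dimension at most $D$ contains at most $D$ elements, called a* spanner, *such that each of its elements is a linear combination of them with coefficients in $[-1,1]$.*

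**Proof.** Choose from the set a basis of its span with maximal absolute determinant, and apply Cramer's rule. □

Let $\mathcal L$ be a space of real functions on $\Sigma^h$, of dimension at most $D$. Let $\pi\in\mathcal L$ be a strictly positive probability vector, and let $Y_1,\dots,Y_\nu$ be independent samples from $\pi$. Let $\mathcal K\subset\mathcal L$ be a compact convex set containing $\pi$, whose members have total mass 1 and negative mass at most $1/\nu$.

**Definition 1** *Put $L(u)=\sum_i\log u(Y_i)$, with value $-\infty$ if some $u(Y_i)\le0$. The* confidence set *is*

$$\mathcal C=\{u\in\mathcal K: L(u)\ge\max_{\mathcal K}L-D^5\}.$$

Errors are measured with the even convex function $\psi(z)=z^2/(1+|z|)$. Put

$$z_u=u/\pi-1,\qquad \Psi(u)=E_\pi\psi(z_u).$$

I use one standard inequality. Suppose that a VC-subgraph class of index $V$ has an envelope $F\le B$. Then for $\lambda\ge1$, with probability at least $1-e^{-\lambda}$,

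$$\sup_f\Big|\sum_{i\le\nu}(f(Y_i)-Ef)\Big|\le C\Big(\sqrt{(V+\lambda)\,\nu\,EF^2}+B\lambda\Big). \tag{2}$$

This combines theorems 2.6.7 and 2.14.1 of [2] with Talagrand's inequality [3].

**Proposition 3** *If $D$ exceeds an absolute constant, then with probability at least $1-2e^{-D}$,*

$$\pi\in\mathcal C\quad\text{and}\quad\Psi(u)\le D^6/\nu\ \text{ for all }u\in\mathcal C. \tag{3}$$

**Proof.** Put $r=D^6/\nu$ and $\mathcal K_r=\{u\in\mathcal K:\Psi(u)\le r\}$. Take a spanner of $\{z_u:u\in\mathcal K_r\}$, and let $G$ be the sum of the absolute values of its elements. Then $|z_u|\le G$ on $\mathcal K_r$. Convexity and $\psi(Dz)\le D^2\psi(z)$ give $E\psi(G)\le D^2r$. Thus $G(Y_i)\le e^{2D}$ for all $i$, except with probability at most $2D^8e^{-2D}\le e^{-D}$.

The function $\varphi(z)=\log(1+\frac12\max(z,-1))$ is nondecreasing and satisfies

$$\varphi(z)^2\le C\psi(z),\qquad \varphi(z)\le \frac z2-\frac{\psi(z)}8+(-1-z)_+ .$$

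We have $Ez_u=0$, and $E(-1-z_u)_+$ is the negative mass of $u$. Hence

$$\nu E\varphi(z_u)\le1-\nu\Psi(u)/8 .$$

The functions $\varphi(z_u)\mathbf 1[G\le e^{2D}]$ with $u\in\mathcal K_r$ form a VC-subgraph class of index $O(D)$ ([2], lemmas 2.6.15 and 2.6.18). It has an envelope $F\le2D$ with $EF^2\le CD^2r$. Apply (2) with $\lambda=D$, and use $\log(1+z)\le2\varphi(z)$. With the stated probability,

$$L(u)-L(\pi)\le CD^{9/2}-\nu\Psi(u)/4\qquad\text{for all }u\in\mathcal K_r.$$

The right side is at most $D^5$, and it is below $-D^5$ where $\Psi(u)=r$. By concavity of $L$ along segments starting at $\pi$, we also get $L(u)-L(\pi)<-D^5$ on $\mathcal K\setminus\mathcal K_r$. Both parts of (3) follow. □

Fix $A\subseteq\Sigma^k$. For a word $x$ with $|x|\le h-k$, let $u(x)$ and $u(xA)$ denote the corresponding marginal sums of $u$.

**Definition 2** *The word $x$ is* stable *if $0<\max_{\mathcal C}u(x)\le2\min_{\mathcal C}u(x)$. For stable $x$, let $J(x)$ be the interval $\{u(xA)/u(x):u\in\mathcal C\}$. For unstable $x$, let $J(x)=[0,1]$.*

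**Proposition 4** *Assume (3). Then $\pi(A\mid x)\in J(x)$ for every $x$. If $x_j$ is the prefix of length $j$ of a block drawn from $\pi$, and $j$ ranges over $0,\dots,h-k$, then*

$$\pi[\text{some }x_j\text{ is unstable}]\le\frac{CD^9}{\nu},\qquad
E_\pi\sum_{j:\,x_j\text{ stable}}\min(1,|J(x_j)|)^2\le\frac{CkD^8}{\nu}.$$

**Proof.** The first claim holds because $\pi\in\mathcal C$.

Let $(u_l-\pi)_l$ be a spanner of $\mathcal C-\pi$. Each $M^l_j=u_l(x_j)/\pi(x_j)-1$, $0\le j\le h$, is a martingale with $E\psi(M^l_h)\le D^6/\nu$. If $|M_j^l|\le1/(3D)$ for all $l$, then $u(x_j)/\pi(x_j)\in[\frac23,\frac43]$ on $\mathcal C$, so $x_j$ is stable. Doob's inequality for the submartingales $\psi(M^l_j)$ now gives the probability bound.

At a stable prefix we have $u(x_j)/\pi(x_j)\in[\frac12,2]$ on $\mathcal C$, and in particular $|M_j^l|\le1$. If $M$ is the martingale associated in the same way with $u\in\mathcal C$, then

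$$\frac{u(x_jA)}{u(x_j)}-\pi(A\mid x_j)
=\frac{E\big[(M_{j+k}-M_j)\,\mathbf 1[A\text{ follows }x_j]\ \big|\ x_j\big]}{1+M_j}.$$

It follows that

$$|J(x_j)|\le4\sum_lE\big[|M^l_{j+k}-M^l_j|\ \big|\ x_j\big].$$

By $\min(1,|z|)^2\le2\psi(z)$ and Jensen's inequality,

$$\min(1,|J(x_j)|)^2\le32D\sum_lE\big[\psi(M^l_{j+k}-M^l_j)\ \big|\ x_j\big].$$

Since $\psi''(z)=2(1+|z|)^{-3}$, for $|z|\le1$ and all $d$ we have

$$\psi(z+d)-\psi(z)-\psi'(z)d\ge\psi(d)/27 .$$

The left side is nonnegative for every $z$. Therefore

$$E\big[\mathbf 1[x_j\text{ stable}]\,\psi(M^l_{j+k}-M^l_j)\big]\le27\big(E\psi(M^l_{j+k})-E\psi(M^l_j)\big).$$

Summed over $j$, the right side is at most $27kD^6/\nu$. Summing over $l$ completes the proof. □

## 4 Reconstructing operators and states from data

The procedure runs in stages $n=2^i$. Stage $n$ learns from $X_1,\dots,X_{n/2}$ and serves the times $n\le t<2n$. It uses the parameters

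$$g=\lceil\log\log n\rceil,\quad q=\lceil\log g\rceil,\quad \ell=g\lceil\log n\rceil,\quad h=3\ell,\quad \nu=\lfloor n/(16\ell)\rfloor .$$

Whenever a step is undefined, for instance while $k>\ell$, the procedure reports $[0,1]$. All estimates below are for sufficiently large $n$. The word *summable* refers to the sum over stages.

### 4.1 Dimension and operators

This step is Jaeger's formula combined with a standard singular value threshold.

Compute the relative frequencies $\hat P(x)$ for $|x|\le2q+1$ from the first $n/4$ symbols. Fix in advance an enumeration of all finite square submatrices of the Hankel matrix $(P(bf))_{f,b}$. Consider the empirical submatrices with $|b|,|f|\le q$ whose least singular value exceeds $n^{-1/4}$. Let $\hat m$ be their largest size, and let $\hat V=(\hat P(b_lf_i))_{i,l}$ be the first one of that size. Put

$$\hat\tau_a=(\hat P(b_laf_i))_{i,l}\,\hat V^{-1},\qquad \hat w_0=(\hat P(f_i))_i,\qquad\hat\sigma=(\hat P(b_l))_l\,\hat V^{-1}.$$

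**Proposition 5** *Except on events of summable probability, all these frequencies are within $n^{-2/5}$ of their true values, $\hat m=m$, and $\hat\theta=(\hat\sigma,(\hat\tau_a),\hat w_0)$ is within $Kn^{-2/5}$ of a fixed minimal OOM $\theta$ of $P$.*

**Proof.** Two occurrences of $x$ separated by a gap of length $i$ have covariance

$$\sigma\tau_x\mu^i(\tau_xw_0-P(x)w_0).$$

By proposition 1(2), the partial sums over $i$ are bounded. Including overlapping occurrences, we get $\operatorname{Var}\hat P(x)\le Kq/n$. By Chebyshev's inequality, the first claim fails with probability at most $Kqs^{2q+2}n^{-1/5}$, which is summable.

If the first claim holds, each submatrix is perturbed by at most $s^{q+1}n^{-2/5}<n^{-1/4}$. So all truly singular submatrices are rejected, while the first regular $m\times m$ submatrix is accepted. With exact probabilities, the displayed formulas give the minimal OOM in the coordinates $v\mapsto(v(f_i))_i$. They are locally Lipschitz in the probabilities. □

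### 4.2 A linear family for the block distribution

The estimate $\hat\theta$ is not used as a filter. It serves to determine a linear space.

For any parameter $\theta'$, valid or not, write $P_{\theta'}(x)=\sigma'\tau'_xw'_0$ for $x\in\Sigma^h$. Let $\mathcal L$ be spanned by the constant function and by all partial derivatives of $\theta'\mapsto P_{\theta'}$ at $\hat\theta$ of orders $0,\dots,g^2$. Its dimension is at most

$$D=(g^2+1)^{s\hat m^2+2\hat m}+1 .$$

If $\hat m=m$, then $g^2\le D\le(\log\log n)^K$.

Let $\mathcal K\subset\mathcal L$ be a compact convex set which contains all probability vectors in $\mathcal L$, and whose members have mass 1 and $\ell^1$ norm at most $1+1/n$. An efficient choice is given in subsection 4.4.

From $X_{n/4+1},\dots,X_{n/2}$, read $\nu$ blocks of length $h$. Before each block, skip an independent Binomial$(\ell,\frac12)$ number of symbols. These random gaps take care of periodic sources. Form $\mathcal C$ from the blocks as in definition 1.

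**Proposition 6** *Except on events of summable probability, there is a strictly positive probability vector $\pi\in\mathcal L$ which satisfies (3) and, on $\Sigma^h$,*

$$P\le2\pi,\qquad\|\pi-P\|_1\le4n^{-10}. \tag{4}$$

**Proof.** Condition on the first $n/4$ symbols and on $\mathcal K$, and assume the conclusions of proposition 5.

For complex $|z|\le n^{1/4}$, the parameter $\theta(z)=\hat\theta+z(\theta-\hat\theta)$ is within $Kn^{-3/20}$ of $\theta$. By (1),

$$\|P_{\theta(z)}\|_1\le K(1+Kn^{-3/20})^h\le K .$$

Let $T$ be the Taylor polynomial of $z\mapsto P_{\theta(z)}$ of degree $g^2$ about 0, evaluated at $z=1$. Then $T\in\mathcal L$, and Cauchy's estimates give

$$\|T-P\|_1\le Kn^{-g^2/4}\le\tfrac12n^{-10}s^{-h}.$$

Let $\pi$ be $T+n^{-10}s^{-h}$, normalized to mass 1. It is strictly positive and satisfies (4).

Averaging over a gap applies $((I+\mu)/2)^\ell$ to the current state. By proposition 1(2), the conditional law of each block, given everything before its gap, is within $Ke^{-c\ell}$ of $P$ in total variation. So the joint law of the blocks is within $n^{-8}$ of $\pi^{\otimes\nu}$. Now apply proposition 3, and note that $2e^{-g^2}+n^{-8}$ is summable. □

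### 4.3 Error bars for the states

The procedure normally conditions on the last $\ell$ to $2\ell$ symbols. If it meets an unstable word, it discards that word and temporarily widens its intervals.

For $n\le t<2n$, let the *anchor* $S$ be the multiple of $\ell$ with $\ell\le t-S<2\ell$. Let the *restart* $S'$ be the first time in $(S,S+2\ell]$ at which $X_{S+1}\dots X_{S'}$ is unstable. Put $S'=\infty$ if there is no such time.

1. If $S'>t$, enlarge $J(X_{S+1}\dots X_t)$ on both sides by $2/n$.
2. If $S'\le t$, enlarge $J(X_{S'+1}\dots X_t)$ on both sides by $1/n+(\log n)^3e^{-(t-S')/g}$.

The interval $I_t$ is the intersection of the result with $[0,1]$. It depends only on $X_1,\dots,X_t$, on $A$, and on the procedure's own random choices.

**Proposition 7 (main result)** *Let $P$ be a stationary ergodic process of finite dimension over a finite alphabet, and let $A\subseteq\Sigma^k$. Almost surely:*

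1. *the estimated dimension is eventually correct, and the estimated operators converge to those of a minimal OOM of $P$;*
2. *$p_t(A)\in I_t$ for all sufficiently large $t$;*
3. *for all sufficiently large $N$,*
$$\sum_{t\le N}|I_t|^2\le\log N\,(\log\log N)^K .$$

**Proof.** Part 1 follows from proposition 5 and the Borel–Cantelli lemma.

Call a stage *successful* if the conclusions of propositions 5 and 6 hold. Almost surely, all but finitely many stages are successful. We condition on the training data and random choices of a successful stage. There are at most $C\nu$ anchors, and all of them lie after time $n/2$.

Anchors and restarts are stopping times. By proposition 1(1) and (4), the conditional law of the $h$ symbols following any of them is at most $K\pi$. So the bounds of proposition 4 apply to these symbols, up to a factor $K$. In particular,

$$E[\text{number of restarts}]\le KD^9 . \tag{5}$$

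*Coverage.* We always have $\pi(A\mid x)\in J(x)$. For every $j\le2\ell$,

$$\sum_{|x|=j}P(x)\,|\pi(A\mid x)-P(A\mid x)|\le2\|\pi-P\|_1 .$$

Apply Markov's inequality, and take a union bound over anchors, restarts and word lengths. Except with probability $Kn^{-8}$, we get $|\pi(A\mid x)-P(A\mid x)|\le1/n$ for every word $x$ used in the stage.

It remains to compare $P(A\mid x)$ with $p_t(A)$. In case 1 we have $|x|\ge\ell$. By proposition 1(3), the probability that the difference exceeds $1/n$ at some time of the stage is at most $Kn^2e^{-c\ell}$.

In case 2, apply proposition 1(3) with $y=X_1\dots X_{S'}$. Given this history, the probability that the difference exceeds $(\log n)^3e^{-j/g}$ for some $j=t-S'$ is at most

$$\sum_{j\ge0}Ke^{-cj}e^{j/g}(\log n)^{-3}\le K(\log n)^{-3}.$$

Together with (5), the probability of any incorrect interval in the stage is at most $KD^9(\log n)^{-3}$. This is summable, which proves part 2.

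*Lengths.* In case 1 the word used is stable. By proposition 4, these times contribute in expectation at most

$$C\nu\cdot KD^8/\nu+C/n\le KD^8$$

to $\sum|I_t|^2$.

After a restart, the added margins contribute at most

$$C+C\sum_{j\ge0}\min\big(1,(\log n)^6e^{-2j/g}\big)\le Cg^2 .$$

By proposition 4, the intervals $J$ after that restart contribute in conditional expectation at most $K(D^8+\ell D^9)/\nu\le1$. Here the second term accounts for unstable words.

Let $Z_i$ be the sum of the $|I_t|^2$ over stage $2^i$, set to zero if that stage is unsuccessful. Using (5), we have shown for large $i$ that

$$EZ_i\le KD^9g^2\le(\log i)^{K_0}$$

for a constant $K_0$. Hence $\sum_{i\ge2} Z_i/(i(\log i)^{K_0+2})$ converges almost surely. Kronecker's lemma gives $\sum_{i\le j}Z_i=o\big(j(\log j)^{K_0+2}\big)$, which is part 3. □

Applying the proposition to characteristic events $A_1,\dots,A_m$ encloses the whole interpretable state. The number of times $t\le N$ with $|I_t|>\varepsilon$ is eventually at most $\varepsilon^{-2}\log N(\log\log N)^K$. Point predictions chosen from $I_t$ are never negative, even if $\hat\theta$ is not a valid OOM.

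### 4.4 Computational cost

It is not necessary to enumerate $\Sigma^h$. Collect the derivatives of $\tau'_xw'_0$ at $\hat\theta$, of orders up to $g^2$, together with the constant 1, in a vector $z(x)$. It has at most $\hat mD+1$ entries. By Leibniz's rule, $z(xa)=B_az(x)$ for explicit matrices $B_a$. Each $u\in\mathcal L$ has the form $\langle b,z(\cdot)\rangle$, so its marginal sums are matrix products.

For the $\ell^1$ norm, use the sampling theorem of [4]. From a matrix $B$ with $d$ columns, one can draw in polynomial time a reweighted set of $\operatorname{poly}(d,1/\epsilon,\log(1/\delta))$ rows which, with probability $1-\delta$, preserves $\|Bb\|_1$ within a factor $1\pm\epsilon$ for all $b$.

Start with $z$ of the empty word. Alternate $h$ times between applying all $B_a$ and sampling, with $\epsilon=1/(10hn)$ and $\delta=n^{-3}$. Except with probability $hn^{-3}$, this yields a convex function $\tilde N(u)$ within a factor $1\pm1/(8n)$ of $\|u\|_1$. Then

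$$\mathcal K=\Big\{u\in\mathcal L:\ \sum_xu(x)=1,\ \tilde N(u)\le1+\tfrac1{4n}\Big\}$$

has the required properties.

The search in subsection 4.1 involves $n^{o(1)}$ submatrices. The endpoints of $J(x)$ are values of linear-fractional programs over $\mathcal C$, which become convex after homogenization. Thus, for each source, a large successful stage takes polynomially many arithmetic operations and $O(n)$ convex programs of polynomial size. The degrees of these polynomials do not depend on the source.

### 4.5 Hidden Markov sources

Here an HMM means an OOM with nonnegative matrices, a nonnegative initial vector and $\sigma=(1,\dots,1)$. This includes the usual state-emitting models. It also includes every process of dimension at most two, since the extreme rays of the closed cone generated by its states can be taken as a basis.

**Proposition 8** *There is a rule for choosing $\hat p_t\in I_t$ with the following property. For every stationary ergodic finite HMM source there is a $c>0$ such that, almost surely, $|\hat p_t-p_t(A)|\le t^{-c}$ for all large $t$.*

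**Proof.** Let $\Theta_d$ consist of the stationary $d$-state HMMs in which all entries of the matrices and of the initial vector lie in $\{0\}\cup[1/d,1]$. This set is compact and semialgebraic. By adding unused states, $P$ can be represented in some $\Theta_d$. Let $d_*$ be the least such $d$.

In stage $n$, choose the least $d\le q$ for which some $\tilde\theta\in\Theta_d$ matches all frequencies of subsection 4.1 within $n^{-2/5}$, and choose such a $\tilde\theta$.

Linear representations of dimensions $d$ and $m$ describe the same process if they agree on all words of length at most $d+m$. So the continuous function

$$f(\theta')=\max_{|x|\le d+m}|P_{\theta'}(x)-P(x)|$$

vanishes exactly at the representations of $P$. For $d<d_*$ it has a positive minimum on $\Theta_d$. By proposition 5, eventually $d=d_*$ and $f(\tilde\theta)\le2n^{-2/5}$.

Łojasiewicz's inequality ([5], corollary 2.6.7) states that, on a compact semialgebraic set, the distance to the zero set of a continuous semialgebraic $f$ is at most $K|f|^c$. Hence $\tilde\theta$ is within $Kn^{-c}$ of a representation of $P$ in $\Theta_{d_*}$.

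These two parameters eventually have the same zero entries, and their other entries have ratios $1+O(n^{-c})$. Word probabilities are sums of nonnegative products. Therefore

$$P_{\tilde\theta}(x)=\big(1+O(\ell n^{-c})\big)P(x)\qquad\text{uniformly for }|x|\le2\ell .$$

Predict with $P_{\tilde\theta}(A\mid X_{t-\ell+1}\dots X_t)$. By proposition 1(3) and the Borel–Cantelli lemma, the error is eventually at most $K\ell n^{-c}+1/n$. Move the prediction to the nearest point of $I_t$. By proposition 7(2), this eventually cannot increase the error. □

## 5 An example: errors that no method avoids

A *predictor* is any rule, possibly randomized, which computes a number $\hat p_t$ from $X_1,\dots,X_t$. In the next proposition, $\Sigma=\{0,1,\#\}$ and $p_t$ is the conditional probability that the next symbol is 1.

**Proposition 9** *There are stationary ergodic OOMs $P_v$, $v\in\{0,1\}^{\mathbb N}$, of dimension at most three, and an absolute constant $c_0>0$, with the following property. For every predictor and for almost every $v$ under the fair-coin measure, $P_v$-almost surely*

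$$\limsup_{N\to\infty}\frac{|\{t\le N:|\hat p_t-p_t|>1/5\}|}{\log N}\ge c_0 . \tag{6}$$

**Proof.** *The sources.* Put $\kappa=1/100$, $\rho=1/800$ and $\beta=\rho\kappa/4=2\rho^2$. For $U\in\{0,1\}^{\mathbb N}$, define

$$\xi(U)=\sum_{i\ge1}\rho^{i-1}U_i,\qquad \eta(U)=\sum_{i\ge1}\kappa^{i-1}U_i,$$

$$\eta_i(U)=\sum_{l<i}\kappa^{l-1}U_l+\tfrac12\kappa^{i-1},\qquad \zeta(U)=\sum_{i\ge1}\rho^{i-1}U_i\eta_i(U),$$

and

$$\begin{aligned}
F_v(U)&=\zeta(v)-\zeta(U)-\eta(U)\big(\xi(v)-\xi(U)\big)\\
&=\sum_{i\ge1}\rho^{i-1}\big[v_i(\eta_i(v)-\eta(U))-U_i(\eta_i(U)-\eta(U))\big].
\end{aligned}$$

Suppose $U$ and $v$ share exactly $j$ initial digits. Then the first $j$ terms vanish. After division by $(\rho\kappa)^j$, the next term is within $\kappa/(1-\kappa)$ of $\frac12$. The remaining terms then total at most $2\rho/((1-\kappa)(1-\rho))$ in absolute value. Thus

$$0.4\,(\rho\kappa)^j\le F_v(U)\le0.6\,(\rho\kappa)^j . \tag{7}$$

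If $v$ and $v'$ share $j$ initial digits, and $U$ shares at least $i\le j$ of them, the same series gives

$$|F_v(U)-F_{v'}(U)|\le3\rho^j\kappa^i . \tag{8}$$

Let $\sigma f$ denote the mean of $f$ under fair coins. The source $P_v$ is the stationary version of a sequence of independent blocks. For each block, draw $U$ with density $F_v/\sigma F_v$. Then, at each step, either emit the next digit of $U$ or end the block by emitting $\#$, each with probability $\frac12$. The blocks have finite mean length, so $P_v$ is ergodic.

Acting on densities, the operators are

$$\tau_df=\tfrac14f(d\,\cdot)\quad(d=0,1),\qquad \tau_\#f=\frac{\sigma f}{2}\,\frac{F_v}{\sigma F_v}.$$

The stationary vector is $w_0=\frac12\sum_{j\ge0}(\tau_0+\tau_1)^jF_v/\sigma F_v$. With $\gamma=\eta\xi-\zeta$, we have $F_v=\zeta(v)-\xi(v)\eta+\gamma$ and

$$\eta(dU)=d+\kappa\eta(U),\qquad\gamma(dU)=d/2+\kappa d\,\eta(U)+\rho\kappa\,\gamma(U).$$

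So the span of $1,\eta,\gamma$ is invariant, and the dimension is at most three. Every word has a positive probability, which depends continuously on $v$.

*Prediction requires the next digit of $v$.* Let $v$ be random with fair digits. Condition on finitely many initial digits of $v$ and on an initial word $x_0$ of the path which ends in $\#$. The conditional density of $v$ is then continuous and positive on a cylinder.

Let $T_j$ be the first time after $x_0$ at which the current block reads exactly $v_1\dots v_j$. These times increase strictly with $j$. By (7), a block begins with this word with probability between $\beta^j/3$ and $3\beta^j$. Hence the expected number of blocks after $x_0$ up to $T_j$ is at most $3\beta^{-j}$. By Markov's inequality and the Borel–Cantelli lemma, $T_j\le\beta^{-2j}$ eventually.

At time $T_j$, (7) shows that the next symbol is $1-v_{j+1}$ with probability at least $0.49$, and $v_{j+1}$ with probability at most $0.01$. A prediction with error at most $1/5$ therefore determines $v_{j+1}$.

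*The data do not yet determine this digit.* Let $v,v'$ share $j$ initial digits. Observe a block until it ends or reaches $v_1\dots v_j$. Suppose the observed digit word $u$ has a common prefix of length $i$ with $v$.

The probability of this observation is the mean of $F_v$ on the cylinder of $u$, divided by $\sigma F_v$, times a factor which is the same for $v$ and $v'$. By (7), that mean is at least $0.2(\rho\kappa)^i$, and $\sigma F_v\ge0.2$. The same holds for $v'$. By (8), the log-likelihood ratio of the observation is at most $30\rho^{j-i}$ in absolute value.

For bounded log-likelihood ratios, the Kullback–Leibler divergence is at most a constant times their second moment. The divergence per block is thus at most

$$C\sum_{i\le j}\beta^i\rho^{2(j-i)}=C\beta^j\sum_{i\le j}2^{-(j-i)}\le C\beta^j .$$

By Wald's identity, the divergence between the laws of the data up to $T_j$ is at most an absolute constant $C_1$. By joint convexity, the same holds for the two mixtures obtained by fixing $v_1,\dots,v_j$ and setting $v_{j+1}$ to 0 or to 1.

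For large $j$, both values of $v_{j+1}$ have conditional probability at least $1/3$. The two error probabilities of any test sum to at least $\frac12e^{-C_1}$, by the Bretagnolle–Huber inequality. So the predictor errs by more than $1/5$ at $T_j$ with probability at least $c_1=e^{-C_1}/6$.

*Conclusion.* Let $R$ be the upper limit, as $J\to\infty$, of the fraction of $T_1,\dots,T_J$ at which the predictor errs. The reverse Fatou lemma gives $ER\ge c_1$. So $R\ge c_1/2$ with probability at least $c_1/2$. On that event, (6) holds with $c_0=c_1/(4\log(1/\beta))$.

This lower bound on the probability of (6) holds under every conditioning of the kind made above. These conditionings generate the full $\sigma$-field. By Lévy's zero–one law, (6) has probability one. Fubini's theorem gives the statement for almost every $v$, and it also covers randomized predictors. □

Midpoints of intervals are predictors. So no method whose intervals are eventually correct can achieve $\sum_{t\le N}|I_t|^2=o(\log N)$ on all ergodic OOMs. By proposition 8, dimension three is the smallest in which gross errors must recur.

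The example also shows why the usual accuracy of the operators is insufficient. If $v$ and $v'$ first differ at digit $j+1$, their operators differ by $O(\rho^j)$. Their predictions nevertheless differ by at least $0.48$ with a frequency of order at least $\beta^j$. For $\rho^j=N^{-1/2}$ we have $N\beta^j=2^j$, which is a positive power of $N$.

If error bars and efficiency are not required, a standard coding argument matches (6) up to a constant.

**Proposition 10** *There is a next-symbol predictor such that $\sum_{t\le N}(\hat p_t-p_t)^2=O(\log N)$ almost surely for every finite-dimensional source over $\Sigma$.*

**Proof.** On $\Sigma^N$, the laws of dimension at most $d$ lie in a linear space of dimension at most $d^2(N+1)^{sd^2}$, because the entries of $\tau_x$ are polynomials of degree $N$ in $sd^2$ variables. Apply proposition 2 to the closure of this set of laws. The average of a spanner dominates each of them up to that factor.

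Extend these averages arbitrarily to infinite sequences, and mix them with weights $1/(d(d+1)N(N+1))$. The mixture $Q$ satisfies $Q(x)\ge N^{-K}P(x)$ for $|x|=N\ge2$.

Predict with $Q$. Let $H_t$ be the Euclidean distance between the square roots of the next-symbol distributions under $P$ and $Q$. Then

$$\sqrt{\frac{Q(X_1\dots X_N)}{P(X_1\dots X_N)}}\ \exp\Big(\tfrac12\sum_{t<N}H_t^2\Big)$$

is a nonnegative $P$-supermartingale, and hence almost surely bounded. So $\sum_{t<N}H_t^2=O(\log N)$. Finally, $|\hat p_t-p_t|\le H_t$. □

## 6 Discussion

The reconstruction theorem of [1] concerns the operators. Proposition 7 keeps that conclusion and adds the states along the observed path, with error bars computed from the data. This also contributes to the problem, posed in [1], of assessing an induced model statistically.

The closest later guarantees that I know concern averages. Hsu, Kakade and Zhang [6] bound the expected prediction error of a spectral algorithm for HMMs under rank, observability and positivity conditions. Sharan, Kakade, Liang and Valiant [7] bound the time-averaged error of short-window predictors. Han, Jiang and Wu [8] show that the minimax expected Kullback–Leibler risk for HMMs of bounded size is $\Theta(\log n/n)$. Since this rate is not summable, it does not decide whether gross errors recur along a path, nor does it locate them. The present results answer both questions for ergodic sources of finite dimension.

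Almost sure prediction along a growing path is one of Cover's problems [9]. Bailey [10] and Ryabko [11] proved it impossible for the class of all stationary ergodic processes. Ryabko's example has infinitely many hidden states. Proposition 9 shares his idea of making a prediction depend on a parameter digit which has not yet been observed. It realizes that idea in dimension three and at the largest possible order of frequency. Predicting only at selected times is the subject of the intermittent schemes surveyed by Morvai and Weiss [12]. I know of no earlier result that confines the exceptions to a nearly logarithmic number of announced times for all ergodic OOMs.

Several tools are borrowed. Exterior powers were used to study filter stability by Atar and Zeitouni [13], and the submultiplicative sum in proposition 1 is modelled on Benoist, Fraas, Pautrat and Pellegrini [14]. Spanners are taken from Awerbuch and Kleinberg [15], and Liu and Moitra [16] applied them to low-rank sequence models. Singular value thresholding is a familiar way to estimate an order, see Lehéricy [17]. Proposition 3 is a localized maximum likelihood argument of the usual kind, and proposition 10 follows the universal coding approach used in [8].

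All the guarantees above are asymptotic. The time from which they hold depends on the source and is not known to the procedure. Three questions remain open:

1. What is the smallest possible power of $\log\log N$ in proposition 7?
2. Can the convex programs be replaced by a recursion with constant cost per symbol?
3. For which OOMs beyond HMMs can the errors tend to zero almost surely? Processes with a semialgebraic invariant cone are a natural next case.

## References

[1] H. Jaeger. Observable operator models II: Interpretable models and model induction. Arbeitspapiere der GMD 1083, 1997.

[2] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[3] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334, 2002.

[4] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.*, 38, 2009.

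[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.*, 78, 2012.

[7] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *Proc. STOC*, 2018.

[8] Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

[9] T. Cover. Open problems in information theory. In *IEEE–USSR Joint Workshop on Information Theory*, 1975.

[10] D. Bailey. *Sequential Schemes for Classifying and Predicting Ergodic Processes*. PhD thesis, Stanford University, 1976.

[11] B. Ryabko. Prediction of random sequences and universal coding. *Problems Inform. Transmission*, 24, 1988.

[12] G. Morvai and B. Weiss. On universal algorithms for classifying and predicting stationary processes. *Probability Surveys*, 18, 2021.

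[13] R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.*, 35, 1997.

[14] T. Benoist, M. Fraas, Y. Pautrat, and C. Pellegrini. Invariant measure for quantum trajectories. *Probab. Theory Related Fields*, 174, 2019.

[15] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 74, 2008.

[16] A. Liu and A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.

[17] L. Lehéricy. Consistent order estimation for nonparametric hidden Markov models. arXiv:1606.00622, 2016.
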